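# Bad Arms Back Off: Optimal Regret for Corrupted Bandits with Attacks, Privacy and Few Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits with an unknown amount $C$ of adversarial corruption. The BARBAT algorithm of Hu and Chen has regret $O(C+\sum_k\log^2(T)/\Delta_k)$, up to a term independent of $T$, and Tsallis-INF saves one logarithm. Both guarantees assume that the adversary moves before the arm is chosen, and both algorithms redraw the arm in every round. We propose an algorithm, BABBLE, that also tolerates an attacker who sees the chosen arm and has a known budget $B$. Its regret is $O(C+\sum_{\Delta_k>0}(1/\Delta_k+B)\log T)$, assuming only bounded variance. We prove a matching lower bound, which shows that robustness to corruption raises the price of attacks from $KB$ to $KB\log T$. The same algorithm is $(1/B)$-differentially private, which gives optimal private regret under unknown corruption. When the corruption does not react to the agent, it needs only $O(K\log T)$ arm switches, and this is optimal too.

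## 1 Introduction

In the corrupted multi-armed bandit problem [1], an adversary modifies stochastic rewards before the agent chooses an arm. The total modification $C$ is unknown. BARBAR [2] pays $O(KC)$ for it. Hu and Chen [3] remove the factor $K$ with BARBAT, whose regret is

$$O\Big(C+\sum_{\Delta_k>0}\frac{\log (T)\log(KT)}{\Delta_k}+\frac{K\log(1/\Delta)\log(K/\Delta)}{\Delta}\Big).\tag{1}$$

Follow-the-Regularized-Leader (FTRL) already achieves the optimal order $C+\sum_k\log(T)/\Delta_k$ [4, 5], and the exact constant of $\log T$ has been attained for Gaussian rewards [6]. These guarantees still lack three properties that are available without corruption: tolerance of attacks made after the arm is seen, differential privacy, and a small number of arm switches.

In this paper, we strengthen (1) to the optimal order and obtain these properties with one algorithm, BABBLE (**B**ad **A**rms **B**ack off, **B**est bid **LE**ads). It replaces the high-confidence gap estimates of BARBAT with constant-confidence tests scheduled by randomized backoff. Table 1 compares the guarantees.

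Our contributions are as follows.

- **Optimal regret against a stronger adversary.** BABBLE handles unknown corruption and budgeted attacks together (Theorem 1). It needs neither bounded rewards, nor the horizon, nor a unique optimal arm.
- **Matching lower bounds.** A linear dependence on $C$ forces regret $\Omega(KB\log T)$ and $\Omega(K\log T)$ switches, even when no adversary is present (Theorem 2).
- **Extensions.** We bound the number of switches in terms of the adversary's reaction time (Theorem 3). We obtain optimal private regret under unknown corruption (Theorem 4), a problem raised in [7]. We also treat heavy tails (Theorem 5).

| Algorithm | Order of regret | Unknown $C$ | Attacks | Private | $O(K\log T)$ switches |
|---|---|:-:|:-:|:-:|:-:|
| BARBAT [3] | Eq. (1) | ✓ | – | – | – |
| Tsallis-INF [4], PES [6] | $C+H_0\log T$ | ✓ | – | – | – |
| SE-WR [8] | $H_0\log T+KB$ | – | ✓ | – | – |
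| DP-SE [9] | $(H_0+KB)\log T$ | – | – | ✓ | – |
| **BABBLE** | $C+(H_0+KB)\log T$ | ✓ | ✓ | ✓ | ✓† |

*Table 1: Here $H_0=\sum_{\Delta_k>0}1/\Delta_k$, and $B$ is the attack budget or the inverse privacy parameter. A dash means that the cited work does not claim the property. † For corruption that does not react to the agent. Theorem 2 shows that such a restriction is necessary.*

**Related work.** Wang et al. [8] obtain optimal regret under attacks with a known budget, but without additional unknown corruption. They also show that logarithmic regret is impossible when the attack budget is unknown. Yang et al. [10] obtain the gap-independent bound $O(\sqrt{KT\log K}+KB\log T)$ for attacked adversarial bandits. For private stochastic bandits, the optimal order is known [9, 11]. The private best-of-both-worlds algorithm of [7] does not give a bound that adapts to $C$.

With unit switching costs, Amir et al. [12] improve on Rouyer et al. [13] and obtain $O(H_0\log(T)/\Delta)$ for stochastically constrained rewards with a unique best arm. They also give an adversarial guarantee, which we do not. FTRL methods for heavy tails appear in [14, 15].

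We borrow several ideas. Randomized re-examination of bad arms comes from BARBAR. Fixed epoch lengths, with spare rounds given to a trusted arm, come from BARBAT. Backoff originates in networking [16], and backtracking on unreliable tests in noisy search [17]. Laplace noise on disjoint sums is used in [9]. Drawing a candidate in proportion to past usage is standard, and is used under corruption in [6].

## 2 Preliminaries

There are $K\ge2$ arms. The reward vectors $r_t\in\mathbb R^K$ are i.i.d., and $r_{t,k}$ has mean $\mu_k\in[0,1]$ and variance at most $1$. Fix an optimal arm $k^*$, with mean $\mu^*$. Let $\Delta_k=\mu^*-\mu_k$, and let $\Delta$ be the smallest positive gap.

Write $U_t$ for the agent's fresh randomness in round $t$, with $U_0$ used for initialization, and write $\omega$ for the adversary's random seed. These variables and the rewards are independent. In round $t$ the agent pulls $I_t$ and observes
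$$\widetilde r_t=r_{t,I_t}+c_{t,I_t}+a_t .$$
The regret is $R(T)=\mathbb E\sum_{t\le T}\Delta_{I_t}$. The number of switches is $S_T=\sum_{t=2}^T\mathbb I\{I_t\ne I_{t-1}\}$.

**Corruptions.** An adversary with *lag* $d\in\{1,2,\dots,\infty\}$ chooses $c_t\in\mathbb R^K$ as a function of $\omega$, $(r_s)_{s\le t}$ and $(U_s)_{s\le t-d}$. It therefore knows the agent's actions through round $t-d$. The usual adaptive adversary has $d=1$. For $d=\infty$, the corruption depends on the rewards but not on the agent. The agent knows $d$, and $d=1$ is always a valid choice. It does not know
$$C=\mathbb E\sum_{t\le T}\max_k|c_{t,k}|.$$

**Attacks.** The attack $a_t$ is a function of $\omega$, $(r_s)_{s\le t}$, $(U_s)_{s<t}$ and the current arm $I_t$. The agent knows a number $B\ge0$ such that, surely,
$$\sum_t|a_t|\,\mathbb I\{I_t=k^*\}\le B.$$
Attacks on other arms are unrestricted, and the total $A=\mathbb E\sum_{t\le T}|a_t|$ is unknown. If the attacker has total budget $B$, then $A\le B$.

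The model of [3] is covered by $d=1$ and $A=B=0$.

## 3 Bandits Robust to Corruptions and Attacks

**Main idea.** BARBAT estimates every gap with high confidence in every epoch, which causes the second logarithm in (1). We instead use tests that may err with constant probability. An arm that passes is retested sooner and with more samples. An arm that fails is retested later and with fewer samples. A failure slows an arm down more than a pass speeds it up, and this limits each arm to $O(\log T)$ tests whatever the adversary does.

Many mediocre arms may pass at once and crowd out the best one. Each arm therefore submits a bid, which determines both its priority and the threshold it must meet. An arm that overbids fails its tests and backs off.

**Algorithm.** A *probe* of size $n$ collects $n$ observations of one arm. When it is complete, its *value* is
$$v=\frac1n\Big(\sum_{t\in\text{probe}}\widetilde r_t+Z\Big),$$
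where $Z$ is fresh Laplace noise of scale $B$, with $Z=0$ if $B=0$. Its *tolerance* is
$$\beta(n)=16\big(n^{-1/2}+B/n\big).$$

Time is divided into stages of exactly $N$ rounds. When a stage ends, any running block of pulls is cut off and incomplete probes are discarded. The agent maintains a *leader*, and a starting size $s_k$ for each arm. We round a finite $d$ down to a power of two, which only strengthens the adversary.

Concurrent probes are scheduled in *steps*. An arm is *active* if it has an open probe, with a size $n_k$ (a power of two) and a *window* $W_k$. Given a ranking of all arms, one step proceeds as follows.

- Visit the active arms in ranked order and assign the rates $\rho_k=\min\{n_k/W_k,\ 1-\sum_{j\text{ earlier}}\rho_j\}$.
- Let $b_k=\min\{n_k,d\}$. Choose at most one arm, taking $k$ with probability $\rho_k/b_k$. Pull it for a *block* of $b_k$ consecutive rounds, and add the observations to its probe.
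- If no arm is chosen, pull the leader once and discard the observation.

> **Algorithm 1: BABBLE**
>
> Set $\gamma=2^{-15}$ and $s_k=1$ for all $k$. Draw the leader $\ell_1$ uniformly from $[K]$.
>
> For epochs $m=1,2,\dots$, run five stages of $N=N_m=\lceil64K(1+\gamma)^{m-1}\rceil$ rounds each.
>
> 1. **Calibration.** Pull $\ell_m$ throughout, as one probe. Call its value $\theta$.
> 2. **Warm-up.** Run Algorithm 2 with all thresholds equal to $\theta$, ranking the arms at each step by increasing current volume. Call the final volumes $P_k$.
> 3. **Bidding.** Open a single probe for each arm, with size $s_k$ and window $N/32$, and run steps with any fixed ranking. Set $\theta_k=\max\{\theta,(\theta+v_k)/2\}$ if the probe of arm $k$ completes with value $v_k$, and $\theta_k=\theta$ otherwise.
> 4. **Auction.** Run Algorithm 2 with thresholds $\theta_k$, ranking the arms by decreasing $\theta_k$. Call the final volumes $P'_k$.
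> 5. **Playoff.** Draw a challenger $k_m$, giving arm $k$ probability $(P_k+P'_k)/(8N)$ and adding the remaining mass to $\ell_m$. Pull $k_m$ throughout, as one probe. If its value exceeds $\theta$, set $\ell_{m+1}=k_m$. Otherwise set $\ell_{m+1}=\ell_m$.

> **Algorithm 2: Backoff**, with thresholds $(\theta_k)$ and a ranking rule
>
> 1. For each arm, open a probe with $n_k=s_k$ and $W_k=N/32$. Set its *volume* to $P_k=s_k$.
> 2. Run steps until the stage ends. Whenever a probe of arm $k$ completes with value $v$:
>    - If $v\ge\theta_k-\beta(n_k)$, it *passes*, and $(n_k,W_k)\gets(2n_k,W_k/2)$.
>    - Otherwise it *fails*, and $(n_k,W_k)\gets(\lceil n_k/2\rceil,4W_k)$.
>    - If now $W_k>N$, retire the arm for this stage. Otherwise open a new probe and set $P_k\gets P_k+n_k$.
> 3. Reset each $s_k$ to the largest power of two not exceeding $\max\{1,P_k/256\}$.

Lemma 2 below shows that the playoff probabilities sum to at most one.

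**An example showing why the cost is linear in $C$.** The following is intuition only. Suppose the leader has gap $g$ and the optimal arm has window $W$. The adversary does not know where its blocks will fall, so making its probe fail costs about $gW$ in corruption. The failure delays the arm by $O(W)$ steps, during which the leader incurs regret $O(gW)$. Fast probes are cheap to corrupt, but corrupting them buys only a short delay.

**Regret Bound.** The following theorems are proved in Appendices A.1 and A.2.

**Theorem 1.** *For every $T\ge2$, every $B\ge0$ and every lag $d$, BABBLE satisfies*
$$R(T)=O\bigg(C+A+\sum_{\Delta_k>0}\Big(\frac1{\Delta_k}+B\Big)\log T\bigg).$$
*On every sequence of observations, it opens $O(K\log T)$ probes in $T$ rounds. The constants are universal.*

**Remark 1.** With $d=1$ and $A=B=0$, Theorem 1 removes from (1) both the factor $\log(KT)$ and the last term. That order was already known for FTRL. Theorem 1 keeps it under attacks with budget up to $H_0/K$, and gives the optimal order for larger budgets.

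For the lower bound, fix $\Delta_2,\dots,\Delta_K\in(0,1/4]$. Let $\nu$ have independent Bernoulli arms with $\mu_1=1/2$ and $\mu_k=1/2-\Delta_k$. Let $\nu_k$ be the same instance with $\mu_k$ raised to $1/2+\Delta_k$.

**Theorem 2.** *Fix $T,d,B$ and $\kappa,R_0\ge1$. Suppose an algorithm has $R(T)\le\kappa C+R_0$ on $\nu,\nu_2,\dots,\nu_K$ against every lag-$d$ adversary whose total attack is at most $B$. Let*
$$\alpha=\lceil16\kappa\rceil+2,\qquad J_k=\max\Big\{0,\Big\lfloor\log_\alpha\frac{T}{\lceil8R_0/\Delta_k\rceil}\Big\rfloor\Big\}.$$
*Then on $\nu$, with no corruption and no attack,*
$$R(T)\ge\frac1{64}\sum_{k\ge2}J_k\Big(\frac1{\Delta_k}+B\Big),\qquad \mathbb E S_T\ge\frac1{256}\sum_{k\ge2}J_k\Big(1+\frac1{d\Delta_k^2}\Big).$$

**Remark 2.** If $\kappa=O(1)$, $R_0/\Delta\le T^{0.9}$ and $T$ is large, then $J_k=\Theta(\log T)$, so Theorem 1 is tight. Attacks alone cost only $\Theta(KB)$ [8]. The extra factor $\log T$ is the price of tolerating attacks and corruption together.

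## 4 Extensions

The proofs for this section are in Appendices A.3–A.5.

### 4.1 Bandits with Switching Costs

**Theorem 3.** *On every sequence of observations, BABBLE satisfies $S_T=O(K\log T+T/d)$. If the optimal arm is unique, then also*
$$\mathbb ES_T=O\Big(K\log T+\frac{R(T)}{d\Delta}\Big).$$

**Remark 3.** Take $d=\infty$ and $A=B=0$, and let each switch cost $\lambda$. Regret plus switching cost is then $O(C+H_0\log T+\lambda K\log T)$, even with several optimal arms.

**Remark 4.** Consider the uncorrupted instance $\nu$ with equal gaps and $B=0$. In the regime of Remark 2, Theorems 2 and 3 show that the optimal number of switches is $\Theta\big(K(1+1/(d\Delta^2))\log T\big)$ for every $d$.

### 4.2 Differentially Private Bandits

Suppose the agent observes $x_{t,I_t}$ for a sequence of vectors $x_t\in[0,1]^K$. It is *$\epsilon$-differentially private* if changing one vector changes the probability of any set of action sequences by a factor of at most $e^\epsilon$.

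**Theorem 4.** *BABBLE with $B=1/\epsilon$ is $\epsilon$-differentially private. With $d=1$, its regret under adaptive corruption is*
$$R(T)=O\bigg(C+\sum_{\Delta_k>0}\Big(\frac1{\Delta_k}+\frac1\epsilon\Big)\log T\bigg).$$

**Remark 5.** The terms $H_0\log T$ and $K\log(T)/\epsilon$ are necessary even without corruption [11, 18]. Privacy does not increase the order of the corruption term.

### 4.3 Heavy-Tailed Bandits

Suppose only that $\mathbb E|r_{t,k}-\mu_k|^q\le1$ for a known $q\in(1,2]$. In a probe of size $n$, clip each observation to $[-n^{1/q},1+n^{1/q}]$, and use $\beta(n)=16(n^{-(q-1)/q}+B/n)$.

**Theorem 5.** *With these changes,*
$$R(T)=O_q\bigg(C+A+\sum_{\Delta_k>0}\big(\Delta_k^{-1/(q-1)}+B\big)\log T\bigg).$$
*The bounds on probes and switches, and the privacy guarantee, still hold.*

The exponent of $\Delta_k$ is optimal even without an adversary [19].

## 5 Conclusion

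Randomized backoff gives optimal regret under unknown corruption together with attack tolerance, privacy and few switches. Our results are theoretical: the constants are large, and we have not run experiments. BABBLE also uses $O(K\log T)$ adaptively timed updates, whereas BARBAT uses $O(\log T)$ fixed ones. Practical constants and an extension to linear bandits remain open.

## A Proof Details

### A.1 Proof of Theorem 1

#### A.1.1 Notations

For the regret bound, we may assume that some gap is positive and that $C+A<\infty$. Put
$$h(x)=x^{-2}+B/x,\qquad H=\sum_{\Delta_k>0}\Delta_kh(\Delta_k).$$
After Lemma 1, we use only the following properties, for $x\in(0,1]$ and a constant $c$ (here $c=2^{10}$):
$$h\text{ is decreasing},\quad h(x)\ge1,\quad h(x/2)=O(h(x)),\quad \beta(n)\ge\frac{2B}n,\quad \beta(n)\le x\text{ if }n\ge c\,h(x).\tag{2}$$

If $T\le N_1=64K$, the agent pulls only its random initial leader, so $R(T)\le64\sum_k\Delta_k\le64H$. Assume therefore that $T>N_1$. Let $M$ be the epoch containing round $T$. Then $M=O(\log T)$ and $N_M=O(T)$. We complete this epoch with $c_t=0$ and $a_t=0$ for $t>T$.

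Let $e_t=|c_{t,I_t}+a_t|$, and define
$$g_m=\Delta_{\ell_m},\qquad D_m=\sum_{t\in\text{epoch }m}\big(|c_{t,k^*}|+e_t\big).$$
Then $\sum_{m\le M}\mathbb ED_m\le2C+A$. Within one epoch, we write $N,g,D$ without the index.

For a completed probe of arm $k$ and size $n$, let $\xi=\frac1n\big(\sum_{t\in\text{probe}}(r_{t,k}-\mu_k)+Z\big)$. Then
$$|v-\mu_k-\xi|\le\frac1n\sum_{t\in\text{probe}}e_t.\tag{3}$$
A probe is *noisy* if it completes and $|\xi|>\beta(n)/2$.

The *planned length* of a block or step is its length before any cutoff at the end of the stage. Since $b_k$ divides $n_k$, the planned lengths of a probe's blocks sum to at most its size.

#### A.1.2 Lemmas for Proving Theorem 1

**Lemma 1.** *(a) Given the history when a probe is opened, it is noisy with probability at most $1/16$.*

*(b) For a calibration or playoff probe of arm $k$, let $\zeta=(|v-\mu_k|-\gamma\Delta/2)_+$. Then $N\,\mathbb E\zeta=O(H+\mathbb ED)$.*

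*Proof.* (a) Whether round $t$ joins the probe is decided independently of $r_t$. The centered clean rewards of the probe thus form a martingale with total variance at most $n$. Since $Z$ is fresh,
$$\mathbb E[\xi^2\,\mathbb I\{\text{complete}\}]\le \frac1n+\frac{2B^2}{n^2}\le2\Big(\frac{\beta(n)}{16}\Big)^2.$$
Markov's inequality gives the claim.

(b) Let $\bar\xi=\xi-Z/N$. We have $\mathbb E\bar\xi^2\le1/N$ and $(|\bar\xi|-y)_+\le\bar\xi^2/y$ for $y>0$. By (3),
$$N\mathbb E\zeta\le\frac{2}{\gamma\Delta}+B+\mathbb ED.$$
Finally, $H\ge1/\Delta+B$. ∎

**Lemma 2.** *We always have $\sum_ks_k\le N/32$, and every call of Algorithm 2 has $\sum_kP_k\le3N$. The number $Q_k$ of probes that arm $k$ opens in one call is $O(\log N)$. The sum of $Q_k$ over all $2M$ calls is $O(\log T)$.*

*Proof.* The bound on $\sum_k s_k$ holds initially. In a call, every probe after an arm's first has at most twice the size of its completed predecessor. Hence $\sum_kP_k\le\sum_ks_k+2N\le3N$. The new starting sizes $s_k'$ therefore sum to at most $K+3N/256\le N/32$. Since $N_m$ is nondecreasing, induction proves the first two claims.

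Suppose arm $k$ has $u$ passes and $f$ failures in a call. Its final window is $2^{2f-u}N/32\le4N$, so $2f-u\le7$. Its final size is at least $2^{u-f}s_k$ and at most $P_k$, so $u-f\le\log_2(P_k/s_k)$. Using $s'_k\ge P_k/512$, we get
$$Q_k\le1+u+f=1+2(2f-u)+3(u-f)\le42+3\log_2(s'_k/s_k).$$
This is $O(\log N)$. Over all calls, it telescopes to at most $84M+3\log_2N_M$. ∎

The other stages open $K+2$ probes per epoch, so Lemma 2 proves the probe count in Theorem 1.

In Lemmas 3–5, expectations are conditional on the history at the start of the stage.

**Lemma 3.** *Suppose a call of Algorithm 2 has $\theta_k\ge\mu_k+\Delta_k/6$ for a suboptimal arm $k$. Let $G_k$ be the sum of $e_t$ over that arm's probes in the call. Then*
$$\mathbb EP_k\le3s_k+O(h(\Delta_k))\,\mathbb EQ_k+64\,\mathbb EG_k/\Delta_k.$$

*Proof.* Let $P^+$ and $P^{\rm noisy}$ be the total sizes of the arm's passing probes and noisy probes, respectively. The successor of a probe of size $n$ has size $2n$ after a pass, and at most $(n+1)/2$ after a failure. Thus $P_k\le s_k+2P^++(P_k+Q_k)/2$, that is,
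$$P_k\le2s_k+4P^++Q_k.$$

By (2), a probe with $\beta(n)>\Delta_k/18$ has size $O(h(\Delta_k))$. If any other probe passes and is not noisy, then (3) gives
$$\frac1n\sum_{t\in\text{probe}}e_t\ge\frac{\Delta_k}6-\frac32\beta(n)\ge\frac{\Delta_k}{12}.$$
Hence
$$P^+\le O(h(\Delta_k))Q_k+P^{\rm noisy}+12G_k/\Delta_k.$$
A probe's size is known when it opens, so Lemma 1(a) gives $\mathbb EP^{\rm noisy}\le\mathbb EP_k/16$. Substituting and rearranging proves the claim. ∎

**Lemma 4.** *In stage 2, 3 or 4, let the $j$-th probe of $k^*$ have size $n^{(j)}$ and window $W^{(j)}$. Let $\Gamma_j$ be the sum of $|c_{t,k^*}|$ over its rounds. Then*
$$\mathbb E\sum_j\frac{W^{(j)}}{n^{(j)}}\Gamma_j\le\mathbb ED.$$

*Proof.* Let $\mathcal S$ be the set of rounds in which a step starts while $k^*$ is active. For $u\in\mathcal S$, let $n,W,b(u)$ be the arm's current size, window and block length.

Condition on $\omega$, all reward vectors and $(U_s)_{s<u}$. Since $b(u)\le d$, this determines $c_t$ for all $u\le t<u+b(u)$. A block of $k^*$ starts at $u$ with conditional probability at most $n/(Wb(u))$. The left side is therefore at most
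$$\mathbb E\sum_{t\in\text{stage}}|c_{t,k^*}|\sum_{u\in\mathcal S:\ u\le t<u+b(u)}\frac1{b(u)}.$$

Fix $t$, and let $u_0$ be the first index in the inner sum. The block length can change only after a block of $k^*$ ends. The first such block starting at or after $u_0$ has length $b(u_0)$, so it cannot end before round $t$. Hence all indices in the inner sum have $b(u)=b(u_0)$. There are at most $t-u_0+1\le b(u_0)$ of them, so the inner sum is at most $1$. ∎

Call a block *leading* if its arm is $k^*$, or is ranked before $k^*$ when the block starts.

**Lemma 5.** *Suppose a call of Algorithm 2 has $\theta_{k^*}\le\mu^*-x$ for some $x>0$. Then the total planned length $\Lambda$ of its leading blocks satisfies*
$$\mathbb E\Lambda\ge\frac{3N}8-\frac{16\,\mathbb ED}{x}.$$

*Proof.* Let $\Sigma$ be the sum of the successive values of the window of $k^*$, including the value at which it retires, if any. This sum is bounded.

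Suppose probe $j$ fails and is not noisy. By (3) and the attack budget,
$$\mu^*-\frac{\beta(n^{(j)})}2-\frac{B+\Gamma_j}{n^{(j)}}\le v<\mu^*-x-\beta(n^{(j)}).$$
By (2), this implies $\Gamma_j\ge xn^{(j)}$. The update rule for windows now gives
$$\Sigma\le\frac N{32}+\frac\Sigma2+4\sum_{j\text{ noisy}}W^{(j)}+\frac4x\sum_j\frac{W^{(j)}}{n^{(j)}}\Gamma_j.$$
The third term has mean at most $\mathbb E\Sigma/4$ by Lemma 1(a). With Lemma 4, we obtain
$$\mathbb E\Sigma\le N/8+16\,\mathbb ED/x.\tag{4}$$

Call a step *slack* if $k^*$ is retired or receives its full rate $n/W$. Award a credit of $Wb/n$ whenever a block of $k^*$ starts, where $b$ is its planned length. A slack step with $k^*$ active earns expected credit exactly $1$, and probe $j$ earns at most $W^{(j)}$ in total. There are at most $N$ steps after retirement, which is less than the final window. So the expected number of slack steps is at most $\mathbb E\Sigma$.

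Each step has conditional expected planned length at most $1+\sum_k\rho_k\le2$. The planned lengths sum to at least $N$, so the expected number of steps is at least $N/2$.

In a step that is not slack, the rates of $k^*$ and the arms before it sum to $1$. Such a step contributes $1$ to $\Lambda$ in conditional expectation. Thus $\mathbb E\Lambda\ge N/2-\mathbb E\Sigma$, and (4) completes the proof. ∎

Define $\Psi(x)=\sum_{k:\Delta_k>3x/4}h(\Delta_k)$.

**Lemma 6.** *There is a universal constant $c_0$ with the following property. Condition on the history at the start of an epoch with $g>0$ and $N\ge c_0\Psi(g)\log N$. Then*
$$\Pr[\Delta_{k_m}\le3g/4]\ge2^{-11}-O\Big(\frac{\mathbb ED}{Ng}\Big).$$

*Proof.* Call an arm *good* if $\Delta_k\le3g/4$. Let $X$ and $X'$ be the sums of $P_k$ and $P_k'$ over the good arms. Put
$$\eta=\frac{\Psi(g)\log N}N+\frac{\mathbb ED}{Ng}.$$
The constants in $O(\eta)$ below do not depend on $c_0$.

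We use one consequence of Lemmas 2 and 3 twice. In any call, the arms that are not good and satisfy $\theta_k\ge\mu_k+\Delta_k/6$ have expected total volume at most
$$\frac{3N}{32}+O\Big(\Psi(g)\log N+\frac{\mathbb ED}g\Big),\tag{5}$$
where both expectations are conditional on the start of that call.

*Calibration.* The leader is not good, so $\Psi(g)\ge h(g)$. For large $c_0$, (2) gives $\beta(N)\le g/16$. Let $\mathcal A=\{|\theta-\mu_{\ell_m}|\le g/8\}$. By Lemma 1(a), (3) and Markov's inequality,
$$\Pr[\mathcal A]\ge15/16-O(\eta).$$

*Warm-up.* Choose $n^\dagger=O(h(g))$ such that $\beta(n)\le g/16$ for all $n\ge n^\dagger/512$. Let $\mathcal W=\mathcal A\cap\{P_{k^*}\ge n^\dagger\}$.

On $\mathcal A\setminus\mathcal W$, an arm starts a leading block only while its volume is below $n^\dagger$. That volume includes its open probe, so its leading blocks have total planned length below $n^\dagger$. Since $\Lambda\le3N$ always, on $\mathcal A$ we have
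$$\Lambda\le4N\,\mathbb I\{\mathcal W\}+X+\sum_{3g/4<\Delta_k<2g}n^\dagger+\sum_{\Delta_k\ge2g}P_k.$$

The first sum is $O(\Psi(g))$ by (2). On $\mathcal A$ we have $\mu^*-9g/8\le\theta\le\mu^*-7g/8$. Hence $\theta\ge\mu_k+\Delta_k/6$ whenever $\Delta_k\ge2g$, and (5) bounds the last sum. Lemma 5 applies with $x=7g/8$. Taking expectations on $\mathcal A$ gives
$$4\Pr[\mathcal W]+\frac{\mathbb EX}N\ge\Big(\frac38-\frac3{32}\Big)\Pr[\mathcal A]-O(\eta)\ge\frac14-O(\eta).\tag{6}$$

*Bidding.* On $\mathcal W$, the bidding probe of $k^*$ has a size $n$ with $\beta(n)\le g/16$. Every active arm receives its full rate, because $\sum_ks_k\le N/32$.

By the credit argument in Lemma 5, the expected number of steps started while this probe is open is at most $N/32$. Their total planned length has mean at most $N/16$. That length is at least $N$ if the probe does not complete, so this happens with probability at most $1/16$.

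The probe is noisy with probability at most $1/16$. If it completes and is not noisy, then (2) and (3) give $|v_{k^*}-\mu^*|\le g/16+\Gamma_1/n$. Lemma 4 gives $\mathbb E[\Gamma_1/n]\le32\,\mathbb ED/N$.

Let $\mathcal B$ be the event that $\mathcal W$ holds, the probe completes, and $|v_{k^*}-\mu^*|\le g/8$. By Markov's inequality,
$$\Pr[\mathcal B]\ge\tfrac78\Pr[\mathcal W]-O(\eta).$$

*Auction.* On $\mathcal B$ we have
$$\mu^*-5g/8\le\theta_{k^*}\le\mu^*-3g/8.$$
If arm $k$ is not good and is ranked before $k^*$, then $\theta_k\ge\mu^*-5g/8\ge\mu_k+\Delta_k/6$. So (5) bounds the total volume of these arms. All other leading blocks belong to good arms. Lemma 5 with $x=3g/8$ yields
$$\frac{\mathbb EX'}N\ge\frac9{32}\Pr[\mathcal B]-O(\eta)\ge\frac18\Pr[\mathcal W]-O(\eta).\tag{7}$$

Combining (6) and (7),
$$\frac{\mathbb E[X+X']}N\ge\frac1{32}\Big(\frac{\mathbb EX}N+4\Pr[\mathcal W]\Big)-O(\eta)\ge2^{-7}-O(\eta).$$
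The challenger is good with probability $\mathbb E[X+X']/(8N)\ge2^{-10}-O(\eta)$. For large $c_0$, the first term of $\eta$ costs at most $2^{-11}$. ∎

#### A.1.3 Proof for Theorem 1

**Step 1: the leaders.** Let $\zeta_m$ and $\zeta'_m$ be the variables of Lemma 1(b) for the calibration and playoff of epoch $m$. The playoff keeps the arm with the larger value, so
$$g_{m+1}\le\min\{g_m,\Delta_{k_m}\}+\gamma\Delta+\zeta_m+\zeta_m'.$$
Either $g_{m+1}=0$ or $g_{m+1}\ge\Delta$. In both cases,
$$(1-\gamma)g_{m+1}\le\min\{g_m,\Delta_{k_m}\}+\zeta_m+\zeta'_m.\tag{8}$$

Let $\chi_m$ indicate that $g_m>0$ and $N_m<c_0\Psi(g_m)\log N_m$. A good challenger lowers the minimum in (8) by at least $g_m/4$. Since $2^{-11}/4=4\gamma$, Lemma 6 gives
$$\mathbb E\min\{g_m,\Delta_{k_m}\}\le(1-4\gamma)\mathbb Eg_m+\mathbb E[g_m\chi_m]+O(\mathbb ED_m/N_m).$$

Put $y_m=64K(1+\gamma)^{m-1}\mathbb Eg_m$, so that $y_1\le64H$ and $N_m\mathbb Eg_m\le2y_m$. We have $(1+\gamma)(1-4\gamma)/(1-\gamma)\le1-2\gamma$. By (8) and Lemma 1(b),
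$$y_{m+1}\le(1-2\gamma)y_m+O\big(H+\mathbb ED_m+\mathbb E[N_mg_m\chi_m]\big).\tag{9}$$

For $x\in\{1,1/2,1/4,\dots\}$, consider the epochs $m\le M$ with $\chi_m=1$ and $g_m\in(x/2,x]$. Each has $N_m<c_0\Psi(x/2)\log N_M$. Since $N_m$ grows geometrically, these $N_m$ sum to $O(\Psi(x/2)\log T)$. Hence, on every path,
$$\sum_{m\le M}N_mg_m\chi_m\le O(\log T)\sum_xx\Psi(x/2)=O(\log T)\sum_{\Delta_k>0}h(\Delta_k)\sum_{x<8\Delta_k/3}x=O(H\log T).$$
Summing (9) and rearranging gives
$$\sum_{m\le M}N_m\mathbb Eg_m=O(C+A+H\log T).\tag{10}$$

**Step 2: the backoff stages.** Let $V$ be the sum of $\sum_k\Delta_kP_k$ over all $2M$ calls of Algorithm 2. Consider one call in epoch $m$. All its thresholds are at least $\theta$. If Lemma 3 does not apply to a suboptimal arm $k$, then
$$\tfrac56\Delta_k<\mu^*-\theta\le g_m+\gamma\Delta_k/2+\zeta_m,$$
so $\Delta_k\le2(g_m+\zeta_m)$. By Lemma 2, these arms contribute at most $6N_m(g_m+\zeta_m)$ to $V$ in this call.

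We apply Lemma 3 to the other suboptimal arms. Each starting size is at most $1+P_k^{\rm prev}/256$, where $P_k^{\rm prev}$ is the volume in the preceding call, or $0$ for the first call. Summing over calls and using Lemma 2,
$$\mathbb EV\le\frac3{256}\mathbb EV+6M\sum_k\Delta_k+O(H\log T)+O\Big(\sum_{m\le M}\mathbb E\big[D_m+N_m(g_m+\zeta_m)\big]\Big).$$
Since $V$ is bounded, (10) and Lemma 1(b) give
$$\mathbb EV=O(C+A+H\log T).\tag{11}$$

**Step 3: the total.** Calibration and the discarded leader pulls cost at most $4\sum_mN_mg_m$. The probes in stages 2 and 4 cost at most $V$. The bidding probes also cost at most $V$, because $s_k\le P_k$ after the warm-up. By the choice of challenger, the playoffs cost at most $\sum_mN_m\mathbb Eg_m+\mathbb EV/8$ in expectation. Equations (10) and (11) prove the theorem. ∎

### A.2 Proof of Theorem 2

We apply the masking idea of [1] on each of a sequence of growing time intervals.

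Fix $k\ge2$ and $0\le j<J_k$. Write $\delta=\Delta_k$ and $t=\alpha^j\lceil8R_0/\delta\rceil$, so that $\alpha t\le T$. Let $\Pr$ and $\mathbb E$ refer to $\nu$ without an adversary.

Within the interval $(t,\alpha t]$, let $n$ count the pulls of arm $k$, and let $Y$ count its maximal runs of consecutive pulls. Let $E$ be the event that arm $k$ is pulled fewer than $t$ times in the first $\alpha t$ rounds. Markov's inequality gives $\Pr[E^c]\le R_0/(\delta t)\le1/8$.

On $\nu_k$, to *mask* a round is to set the reward of arm $k$ to zero with independent probability $2\delta/(1/2+\delta)$. This costs $2\delta$ in expectation, and the resulting reward has its distribution under $\nu$.

Consider an adversary on $\nu_k$ that masks at most $2t$ predictably chosen rounds by corruption and respects the attack budget. Denote its law by $\Pr'$. It has $C\le4\delta t$, and every arm other than $k$ has gap at least $\delta$. Hence
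$${\Pr}'[E]\,(\alpha-1)t\delta\le4\kappa\delta t+R_0\le(4\kappa+1/8)\delta t,$$
so $\Pr'[E]\le1/4$.

Thus, on any observed history that determines $E$, the two laws have total variation distance at least $1/2$. By Pinsker's inequality, $\mathrm{KL}(\Pr\|\Pr')\ge1/2$. In the chain rule for this divergence, only unmasked pulls of arm $k$ contribute. Each contributes
$$2\delta\ln\frac{1+2\delta}{1-2\delta}\le16\delta^2.$$
We use three adversaries, each of which masks rounds $1,\dots,t$.

**Case 1: no further action.** The chain rule gives $\mathbb En\ge1/(32\delta^2)$. The two processes can also be coupled to agree through round $\alpha t$ unless $n\ge1$. So $\mathbb EY\ge\Pr[n\ge1]\ge1/2$.

**Case 2: attacks.** Suppose $B>0$. The adversary uses attacks to mask every pull of $k$ in the interval, as long as its budget permits. Couple the processes by taking the fully masked rewards as the rewards of $\nu$. They agree through round $\alpha t$ unless more than $B$ of these $n$ pulls require a change. The expected number of changes is $2\delta\,\mathbb En$. Therefore $1/2\le2\delta\,\mathbb En/B$, that is, $\delta\,\mathbb En\ge B/4$.

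**Case 3: reactive corruption.** Suppose $d<\infty$. The adversary also masks round $u$ of the interval whenever round $u-d$ was one of the first $t$ pulls of arm $k$. This rule has lag $d$ and masks at most $t$ further rounds.

Stop the history at the $t$-th pull of arm $k$ or at round $\alpha t$, whichever comes first. This history determines $E$. In it, only the first $d$ pulls of each run in the interval can be unmasked. The chain rule gives $\mathbb EY\ge1/(32d\delta^2)$.

Together, the three cases show that
$$\delta\,\mathbb En\ge\frac1{64}\Big(\frac1\delta+B\Big),\qquad\mathbb EY\ge\frac1{64}\Big(1+\frac1{d\delta^2}\Big).$$
For each arm, the $J_k$ intervals are disjoint. Summing the first inequality over intervals and arms proves the regret bound.

Each run gives a distinct switch inside the interval involving arm $k$, unless it fills the whole interval. That exception implies $E^c$. So the expected number of these switches is at least $\mathbb EY-1/8\ge\mathbb EY/2$. Each switch involves two arms, and summing proves the switch bound. ∎

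### A.3 Proof of Theorem 3

Every switch occurs at a stage boundary or at an end of a block of a non-leader arm. A probe that has received $n'$ pulls has used at most $1+n'/d$ blocks. By the probe count in Theorem 1,
$$S_T\le O(K\log T)+2L/d,$$
where $L\le T$ counts the non-leader pulls in stages 2–4 through round $T$. This proves the first claim.

Now let the optimal arm be unique. A pull counted by $L$ is either suboptimal or lies in an epoch with a suboptimal leader. Such an epoch has at most $3N$ counted pulls, and they follow $N$ suboptimal calibration pulls. So $L$ is at most four times the number of suboptimal pulls, and $\mathbb EL\le4R(T)/\Delta$. ∎

### A.4 Proof of Theorem 4

Consider the transcript consisting of the initial leader, the outcome of every step, the challengers, and the values of all completed probes. It determines the actions, and it determines which rounds belong to which probes.

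The density of the transcript is a product of two kinds of factors. A discrete choice contributes a probability that depends only on the earlier transcript. A completed probe contributes
$$\frac n{2B}\exp\Big(-\frac1B\Big|nv-\sum_{t\in\text{probe}}x_{t,I_t}\Big|\Big).$$

For a fixed transcript, each round belongs to at most one probe. Changing one vector $x_t$ therefore changes at most one factor, by a ratio of at most $e^{1/B}=e^\epsilon$. Integrating over transcripts proves privacy. The regret bound is Theorem 1 with $A=0$ and $B=1/\epsilon$. ∎

### A.5 Proof of Theorem 5

Let $p=q/(q-1)\ge2$ and $h(x)=x^{-p}+B/x$. Then (2) holds with constants depending on $q$.

For a probe of size $n$, let $\tau=n^{1/q}$ and let $\phi$ be the clipping map. Define $\xi$ with $\phi(r_{t,k})$ in place of $r_{t,k}$. Since $\phi$ is $1$-Lipschitz, (3) and the privacy argument remain valid. It remains to prove Lemma 1.

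For a reward $r$ with mean $\mu\in[0,1]$, we have
$$|\mathbb E\phi(r)-\mu|\le\mathbb E\big[|r-\mu|\,\mathbb I\{|r-\mu|>\tau\}\big]\le\tau^{1-q}=n^{-1/p}.$$
Also $|\phi(r)-\mu|\le\min\{|r-\mu|,2\tau\}$, so
$$\mathrm{Var}(\phi(r))\le(2\tau)^{2-q}\le2\tau^2/n.$$

For part (a), put $u=\beta(n)/16$ and note that $\tau/n=n^{-1/p}$. The bias in $\xi$ is at most $u$. By the martingale argument of Lemma 1, its centered part, restricted to completed probes, has second moment at most $2u^2$. So a probe is noisy with probability at most $2/49\le1/16$.

For part (b), take $n=N$. We use Rosenthal's inequality: for independent centered variables $Y_i$ and $p\ge2$,
$$\mathbb E\Big|\sum_iY_i\Big|^p\le c_p\Big(\big(\sum_i\mathbb EY_i^2\big)^{p/2}+\sum_i\mathbb E|Y_i|^p\Big).$$
The centered clipped rewards satisfy $|Y_i|\le3\tau$ and $\sum_i\mathbb EY_i^2\le2\tau^2$, so the right side is $O_q(\tau^p)$. Together with the bias bound, this gives $\mathbb E|\bar\xi|^p=O_q(1/N)$. Since $(|\bar\xi|-y)_+\le|\bar\xi|^p/y^{p-1}$ for $y>0$,
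$$N\mathbb E\zeta=O_q(\Delta^{1-p}+B+\mathbb ED)=O_q(H+\mathbb ED).$$

The rest of Appendices A.1 and A.3 applies unchanged, with $H=\sum_{\Delta_k>0}(\Delta_k^{-1/(q-1)}+B)$. ∎
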